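\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Po}{\mathsf{Po}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{How Long Should the Long Autoregression Be?\\ Order Laws for Durbin's Method on Typical ARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Durbin's method estimates a moving average of order $q$ from $n$ observations by first fitting a long autoregression. We determine how long that autoregression should be when $q$ is large and the moving average is drawn uniformly from the invertibility region. Over almost the whole range $q\ll k\ll q^2$, predicting from $k$ lags has relative excess error asymptotic to $\frac{\pi^2}{12}(q/k)^2$. As a result, AIC selects the order $(\pi^2q^2n/6)^{1/3}$ for $n\ll q^4$. At $n\asymp q^4$ the selected order becomes random, with an explicit limit law, and beyond that it has size $q^2\log(n/q^4)$. BIC obeys the same laws with $n/\log n$ in place of $n$. We then prove that the cube-root orders are too short: Durbin's estimator has prediction loss of exact order $(q/n)^{2/3}$ when tuned by AIC. The order $\min\{\sqrt{qn},\,q^2\log^2n\}$ restores the parametric rate $q/n$ up to logarithms.
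\end{abstract}

\section{Introduction}

The likelihood of an \emph{autoregressive moving average} (\texttt{ARMA}) model is not concave, and maximizing it is costly when the series is long and the orders are high. Durbin \cite{Durbin59,Durbin60} replaced this problem with two linear ones. An \texttt{AR} model of some large order $k$ is fitted first, and the moving average coefficients are then extracted from that fit. The user has to choose $k$, usually by an information criterion \cite{Akaike,HR,Broersen96}.

For a fixed model, the behavior of these criteria is well understood. AIC is asymptotically efficient for prediction \cite{Shibata,IngWei,JK}, and both AIC and BIC select $k\sim\log n/(2\tau)$, where $e^{\tau}$ is the smallest modulus of a zero of the moving average polynomial \cite{HK}. The efficiency theorems assume a spectral density bounded away from zero and candidate orders $o(\sqrt n)$. Much less is known about the second stage. Broersen \cite{Broersen96,Broersen00} argued, with support from simulations, that it needs a higher order than the one that predicts best. Its poor accuracy for zeros near the unit circle is also documented \cite{Ludwig}.

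Eshragh, Livingston, McCarthy McCann and Yerbury \cite{Rollage} asked how large $k$ must be in the big data setting, where the moving average order $q$ is large too. They ran their \texttt{Rollage} criterion, BIC and Broersen's GIC on randomly generated models with $q\le100$ and $n\le10^6$, and described the selected orders by regressions with leading term $q\log n$. They cautioned that their sample of models might not represent the whole population.

We answer their question for the whole population, that is, for the uniform distribution on the invertibility region. The fixed-model theory does not apply here. A typical model has about $q^2/k$ zeros within distance $1/k$ of the unit circle, and for $n\ll q^4$ the relevant orders are much larger than $\sqrt n$. Our results are the following.

\begin{enumerate}[label=(\roman*)]
\item We find the error of the best predictor based on $k$ lags for all $k\ge q\log^8q$. It follows an inverse-square law with constant $\pi^2/12$ until $k\asymp q^2$.
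\item We derive the orders selected by AIC, BIC and GIC, with exact constants or limit distributions. They grow like a cube root of $n$ before they grow logarithmically.
\item We prove that Durbin's estimator has loss of exact order $(q/k)^2$ over a range that extends well beyond the cube-root orders. In the cube-root regime, all three criteria therefore miss the parametric rate by a power of $n/q$.
\item We show that the order needed for the parametric rate is $\min\{\sqrt{qn},q^2\}$, up to logarithmic factors, among orders $k\ge q\log^8 q$.
\end{enumerate}

The proofs rest on a description of the zeros closest to the unit circle. Sinclair and Yattselev \cite{SY} obtained Pfaffian formulas and scaling limits at distance $1/q$ from the circle, for a family of ensembles that has ours as an endpoint. For polynomials with independent coefficients, Poisson limits at distance $1/q^2$ are proved in \cite{MS,CNYZ}. We need the scales in between, and we must also show that the zeros act on the prediction error almost independently of one another. Both facts come from dilating the polynomial.

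Section~\ref{sec:background} defines the models, estimators and criteria. Section~\ref{sec:theory} states the results. Section~\ref{sec:empirical} compares them with the experiments of \cite{Rollage}, and Section~\ref{sec:conclusion} records what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\subsubsection*{Notation}
For a power series $f=\sum_{t\ge0}f_tz^t$ we write $\|f\|^2=\sum|f_t|^2$, with inner product $\langle\cdot,\cdot\rangle$. The corresponding Hilbert space is $H^2$. The maximum of $|f|$ on the unit circle is $\|f\|_\infty$, and $[f]_{<N}$ and $[f]_{\ge N}$ are the parts of $f$ of degree below $N$ and at least $N$. Filtering is written $f\star W_t=\sum_sf_sW_{t-s}$. For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The letters $c,C$ denote positive constants that may change between lines. Limits are taken as $q\to\infty$, and $\Rightarrow$ denotes convergence in distribution.

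\section{Background}\label{sec:background}

\subsection{Typical Autoregressive Moving Average Models}

Let $\{W_t\}$ be independent standard normal variables; the noise variance plays no role. Consider the stationary $\mathtt{ARMA}(p,q)$ series $Y_t=(\theta/\phi)\star W_t$, where
\[
\theta(z)=\prod_{j=1}^q(1-\lambda_jz),\qquad \phi(z)=\prod_{i=1}^p(1-\beta_iz)
\]
have real coefficients and $|\lambda_j|,|\beta_i|<1$. We call $\lambda_j$ a \emph{root} and $\tau_j=-\log|\lambda_j|$ its \emph{depth}. Roots are numbered so that $\tau_1\le\dots\le\tau_q$.

\begin{assumption}[Typical Model]\label{ass:model}
The coefficient vector $(\theta_1,\dots,\theta_q)$ is uniformly distributed on the invertibility region and is independent of $\{W_t\}$. The causal polynomial $\phi$ is deterministic, may depend on $q$, and has degree $p=O(q)$.
\end{assumption}

\begin{definition}[Truncation Error]
The excess error of the best linear predictor based on $k$ lags is
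\[
b(k)=\min\bigl\{\|A\theta/\phi\|^2-1:\ A\text{ a polynomial},\ A(0)=1,\ \deg A\le k\bigr\}.
\]
\end{definition}

Equivalently, $1+b(k)=\prod_{m>k}(1-\mathtt{PACF}_m^2)^{-1}$. The function $b$ is nonincreasing.

\subsection{The Long Autoregression and Its Order}

We observe $Y_{1-K},\dots,Y_n$, where $K$ is the largest order considered. For $1\le k\le K$, the conditional maximum likelihood estimate $\hat A_k$ minimizes $n^{-1}\sum_{t=1}^n(A\star Y_t)^2$ over real polynomials with $A(0)=1$ and $\deg A\le k$. The minimum is $\hat\sigma_k^2$, and the residuals $\widetilde w_t=\hat A_k\star Y_t$ approximate the white noise. When the fit is used to forecast an independent copy of the series, its excess mean squared error is
\[
\cL(k)=\|\hat A_k\theta/\phi\|^2-1 .
\]

\begin{definition}[Criteria]\label{def:criteria}
Each of the following criteria selects its minimizer $\hat k$ in $\{1,\dots,K\}$:
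\[
\mathsf{AIC}(k)=\log\hat\sigma_k^2+\frac{2k}n,\qquad
\mathsf{BIC}(k)=\log\hat\sigma_k^2+\frac{k\log n}n,\qquad
\mathsf{GIC}(k)=\log(1+b(k))+\frac kn .
\]
The \emph{effective sample size} is $\bar n=n$ for AIC and GIC, and $\bar n=n/\log n$ for BIC.
\end{definition}

Here GIC is the criterion of \cite{Broersen96,Rollage} with penalty factor one, evaluated at the true reflection coefficients.

\subsection{Durbin's Estimator}

\begin{definition}[Durbin's Estimator \cite{Durbin59}]\label{def:durbin}
Let $p=0$. The estimate $\hat\theta^{(k)}$ minimizes $\|\vartheta\hat A_k\|$ over real polynomials with $\vartheta(0)=1$ and $\deg\vartheta\le q$. Its loss is
\[
\cD(k)=\|\theta/\hat\theta^{(k)}\|^2-1 .
\]
\end{definition}

Thus $\hat\theta^{(k)}$ solves the Yule--Walker equations of order $q$ for the coefficient sequence of $\hat A_k$. It is always invertible, and $\cD(k)$ is the excess one-step error of the fitted \texttt{MA} model on an independent copy of the series. The parametric benchmark for this loss is $q/n$. This is Durbin's original second stage. The variant used in \cite{HR,Rollage} instead regresses $Y_t$ on lagged values of $\widetilde w_t$. Theorems~\ref{thm:trunc} and~\ref{thm:order} concern the first stage, which the two versions share.

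\section{Theoretical Results}\label{sec:theory}

Throughout, $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.

\subsection{Truncation Error}

A single root of small depth $\tau$ causes a truncation error of about $2\tau/(e^{2k\tau}-1)$. We will see that the small depths have density $q^2$ and that their contributions add. The constant below is $\int_0^\infty 2x(e^{2x}-1)^{-1}dx=\pi^2/12$.

\begin{theorem}[Truncation Error of a Typical Model]\label{thm:trunc}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}[label=(\roman*)]
\item If $q\log^8q\le k=o(q^2)$, then
\[
b(k)=\Bigl(\frac{\pi^2}{12}+o_P(1)\Bigr)\frac{q^2}{k^2}.
\]
\item As a process, locally uniformly in $x\in(0,\infty)$,
\[
q^2\,b(\lfloor xq^2\rfloor)\ \Rightarrow\ \Psi(x):=\sum_{i\ge1}\frac{8\Gamma_i}{e^{4x\Gamma_i}-1}.
\]
\item We have $q^2\tau_1/2\Rightarrow\Gamma_1$. If $k_1/q^2\to\infty$, then $\log(q^2b(k))=-(2+o_P(1))k\tau_1$ uniformly in $k\ge k_1$.
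\end{enumerate}
\end{theorem}

The familiar exponential decay therefore begins only after about $q^2$ lags. None of the limits depends on $\phi$.

\subsection{Orders Selected by the Criteria}

\begin{assumption}[Sample Size]\label{ass:n}
We have $n\ge q\log^{26}q$, $K/(q^2n)^{1/3}\to\infty$, and $(K+\mu)\log^2n=o(n)$, where $\mu=\sum_i(1+|\beta_i|)/(1-|\beta_i|)$.
\end{assumption}

One may take $K=\lfloor n/\log^3n\rfloor$. For \texttt{MA} models, $\mu=0$.

\begin{theorem}[Order Laws]\label{thm:order}
Let Assumptions~\ref{ass:model} and~\ref{ass:n} hold, and let $\hat k$ be selected by AIC, BIC or GIC.
\begin{enumerate}[label=(\roman*)]
\item If $\bar n=o(q^4)$, then
\[
\hat k=(1+o_P(1))\Bigl(\frac{\pi^2}{6}\,q^2\,\bar n\Bigr)^{1/3}.
\]
\item If $\bar n/q^4\to\nu\in(0,\infty)$, then $\hat k/q^2\Rightarrow\arg\min_{x>0}\{\Psi(x)+x/\nu\}$.
\item If $\bar n/q^4\to\infty$, then $\hat k/\bigl(q^2\log(\bar n/q^4)\bigr)\Rightarrow1/(4\Gamma_1)$.
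\end{enumerate}
Moreover, both $\cL(k)$ and $n^{-1}\sum_{t=1}^n(\widetilde w_t-W_t)^2$ equal $(1+o_P(1))(b(k)+k/n)$ uniformly in $k\le K$. If $n=o(q^4)$, their minima over $k$ equal
\begin{equation}\label{eq:minloss}
(1+o_P(1))\,\frac32\Bigl(\frac{\pi^2}6\Bigr)^{1/3}\Bigl(\frac qn\Bigr)^{2/3}.
\end{equation}
\end{theorem}

The last statement covers every selection rule, including \texttt{Rollage}. No choice of $k\le K$ recovers the white noise more accurately than \eqref{eq:minloss}, and AIC attains this accuracy.

\subsection{The Order Required by Durbin's Estimator}

The criteria balance the truncation error against the variance $k/n$ of the long autoregression. The next theorem shows that this is the wrong balance for the second stage, which removes most of that variance but keeps a fixed fraction of the truncation error.

\begin{theorem}[Loss of Durbin's Estimator]\label{thm:durbin}
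Let Assumption~\ref{ass:model} hold with $p=0$. Let $n\ge q\log^{26}q$ and $K=\lfloor n/\log^3n\rfloor$. There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $k$ is deterministic and $q\log^8q\le k=o\bigl(\min\{\sqrt{qn}/\log^2n,\ q^2\}\bigr)$, then with probability tending to one
\[
c\,(q/k)^2\le\cD(k)\le(q/k)^2 .
\]
\item If $\hat k$ is selected by AIC, BIC or GIC and $\bar n=o(q^4)$, then with probability tending to one
\[
c\,(q/\bar n)^{2/3}\le\cD(\hat k)\le2\,(q/\bar n)^{2/3}.
\]
\item If $k=\lfloor\min\{\sqrt{qn},\ q^2\log^2n\}\rfloor$, then $\cD(k)=O_P(q\log^4n/n)$.
\end{enumerate}
\end{theorem}

Every order covered by (i) has a loss of larger order than the bound in (iii). So, among orders $k\ge q\log^8q$, the order in (iii) cannot be reduced by more than a factor $O(\log^2n)$ without losing that bound. The resulting procedure, Algorithm~\ref{alg}, needs no search over orders.

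\begin{algorithm}[h]
\caption{Durbin's Estimator with the Square-Root Order}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} The time series and the order $q$.
\STATE \emph{Step 1}. Set $k=\lfloor\min\{\sqrt{qn},\ q^2\log^2n\}\rfloor$.
\STATE \emph{Step 2}. Compute the least squares $\mathtt{AR}(k)$ polynomial $\hat A_k$.
\STATE \emph{Step 3}. Solve the Yule--Walker equations of order $q$ for the coefficient sequence of $\hat A_k$.
\STATE \textbf{Output:} The invertible polynomial $\hat\theta^{(k)}$.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $n=q^2$. AIC selects about $1.18\,q^{4/3}$ lags, and the resulting \texttt{MA} model has loss of order $q^{-2/3}$. Algorithm~\ref{alg} uses $q^{3/2}$ lags and has loss $O_P(q^{-1}\log^4q)$.
\end{example}

\section{Comparison with Empirical Results}\label{sec:empirical}

Table~\ref{tab} lists the average orders reported in \cite{Rollage} for \texttt{MA} models. They are convex in $\log n$. A hundredfold increase in $n$ multiplies them by $4.0$ to $4.8$, while Theorem~\ref{thm:order}(i) gives the factor $4.6$ for $\bar n=n$ and $4.1$ for $\bar n=n/\log n$. This agreement is only suggestive: the distribution of the coefficients is not specified in \cite{Rollage}, and our results are asymptotic. We have run no new experiments.

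\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $n=10^4$ & $n=10^5$ & $n=10^6$ & Last/first\\
\midrule
\texttt{Rollage} & 71 & 134 & 297 & 4.2\\
BIC & 76 & 155 & 363 & 4.8\\
GIC & 100 & 174 & 403 & 4.0\\
\bottomrule
\end{tabular}
\caption{Average selected orders reported in \cite{Rollage}.}\label{tab}
\end{table}

A law of the form $q\log n$ cannot be extrapolated to the uniform population. If $n$ is polynomial in $q$ and $k=O(q\log n)$, then Theorem~\ref{thm:trunc}(i) and monotonicity give $b(k)\ge c/\log^{16}q$ with probability tending to one, however large the exponent of $n$ is.

\section{Conclusion}\label{sec:conclusion}

For a typical moving average of large order, the autoregression that predicts best has length of order $(q^2n)^{1/3}$, while Durbin's estimator needs length about $\sqrt{qn}$. Both lengths level off near $q^2$, up to logarithms.

Several questions remain open. Theorem~\ref{thm:durbin} does not cover the residual-regression second stage, the case $p>0$, or orders below $q\log^8q$. We have not found the limit law of the order selected by \texttt{Rollage} itself. The logarithmic margins have not been optimized, and other distributions on the invertibility region may lead to other exponents.

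\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

\subsection{Standard Results}

For points of the unit disc put
\[
\rho(z,w)=\frac{|z-w|}{|1-\bar wz|},\qquad \Po(w)=\frac{1-|w|^2}{|1-w|^2}=\Re\frac{1+w}{1-w},
\]
and recall that $1-\rho(z,w)^2=(1-|z|^2)(1-|w|^2)/|1-\bar wz|^2$. For a real polynomial $R$ of degree $d$, let $R^*(z)=z^dR(1/z)$. Let $\cS_d$ be the set of monic real polynomials of degree $d$ with all zeros in the open disc, and let $V_d$ be its volume in coefficient space. Then $P:=\theta^*=\prod_j(z-\lambda_j)$ is uniform on $\cS_q$. Almost surely the roots are simple, and only conjugate roots share a depth. We use the following known facts.

\begin{enumerate}[label=(F\arabic*)]
\item \emph{Reflection coefficients} \cite{Jones}. Let $a_1,a_2,\dots$ be independent, with densities on $(-1,1)$ proportional to $(1+a)^{\lfloor j/2\rfloor}(1-a)^{\lfloor(j-1)/2\rfloor}$. Put $P_0=1$ and $P_j=zP_{j-1}+a_jP_{j-1}^*$. Then $P_d$ is uniform on $\cS_d$, the $j$th normalizing constant is $V_j/V_{j-1}\asymp j^{-1/2}$, and $\|1/P_d^*\|^2=\prod_{j\le d}(1-a_j^2)^{-1}$. Direct integration gives $\Ex a_j=0$ for odd $j$, $\Ex a_j=1/(j+1)$ for even $j$, $\Ex a_j^2\le1/(j+1)$, and $-\Ex\log(1-a_j^2)\le C/j$.

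\item \emph{Model spaces} \cite{GMR}. If $\Theta$ is a Blaschke product with zeros $\alpha_1,\dots,\alpha_d$, then $\cH(\Theta):=H^2\ominus\Theta H^2=\{a/\prod_i(1-\bar\alpha_iz):\deg a<d\}$. An orthonormal basis is
\[
e_j=\frac{\sqrt{1-|\alpha_j|^2}}{1-\bar\alpha_jz}\ \prod_{i>j}\frac{z-\alpha_i}{1-\bar\alpha_iz},\qquad 1\le j\le d.
\]
The compression $S$ to $\cH(\Theta)$ of multiplication by $z$ has eigenvalues $\alpha_j$, and $\|S^{*N}f\|=\|[f]_{\ge N}\|$. For $g$ analytic on the closed disc, $g(S)$ is the compression of multiplication by $g$.

\item \emph{Counting processes} \cite{JS,Brown}. The intensity of a marked point process is the hazard rate of the next jump given the past. If the compensators of a sequence of simple counting processes converge in probability to $x$ at each time $x$, the processes converge to a unit-rate Poisson process.

\item \emph{Mirsky's inequality} \cite{Mirsky}. The ordered singular values of two matrices satisfy $\sum_j(s_j(U)-s_j(U'))^2\le\|U-U'\|_F^2$.

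\item \emph{Gaussian bounds} \cite{Tropp,Janson}. A centered $d\times d$ matrix $Z$ with jointly Gaussian entries satisfies $(\Ex\|Z\|)^2\le2\log(2d)\max\{\|\Ex ZZ^\top\|,\|\Ex Z^\top Z\|\}$. A centered quadratic form $Q$ in Gaussian variables satisfies $\Pr(|Q|>s\sqrt{\Ex Q^2})\le Ce^{-cs}$.

\item \emph{Moment matching} \cite{Simon}. Let $A\neq0$ be a real polynomial, and let $\hat\theta$ minimize $\|\vartheta A\|$ subject to $\vartheta(0)=1$ and $\deg\vartheta\le q$. Then $\hat\theta$ has no zero in the closed disc, and $\|aA\|=\|\hat\theta A\|\,\|a/\hat\theta\|$ for every complex polynomial $a$ of degree at most $q$.
\end{enumerate}

By Bernstein's inequality, the maximum modulus of a trigonometric polynomial of degree at most $n$ is at most twice its maximum over $Cn$ equally spaced points. We call this the \emph{grid bound}.

\subsection{Roots Near the Unit Circle}

The multiplication map for two monic real polynomials has Jacobian equal to the modulus of their resultant. Hence the real roots have intensity $(V_{q-1}/V_q)\Ex|P_{q-1}(x)|$ at $x\in(-1,1)$. Similarly, writing $R_j=P/((z-\lambda_j)(z-\bar\lambda_j))$, we have for every $G\ge0$
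\begin{equation}\label{eq:campbell}
\Ex\sum_{\Im\lambda_j>0}G(\lambda_j,R_j)=\frac1{V_q}\int_{\cS_{q-2}}\int_{|\lambda|<1,\ \Im\lambda>0}G(\lambda,R)\,4\Im\lambda\,|R(\lambda)|^2\,d^2\lambda\,dR .
\end{equation}
Let $\kappa=\max_{|z|=1}|\theta|/\min_{|z|=1}|\theta|$.

\begin{lemma}[Intensities and Dynamic Range]\label{lem:int}
The real roots have intensity at most $Cq$ per unit length. The nonreal roots have intensity at most $Cq^2$ per unit area. Also $\log\kappa=O_P(\log q)$.
\end{lemma}

\begin{proof}
In the disc, $|P_d|\le|P_d^*|$, and $P_d^*>0$ on $(-1,1)$. By (F1), $\Ex P_d^*$ has nonnegative coefficients. So $\Ex|P_{q-1}(x)|\le\Ex P_{q-1}^*(1)=\prod_{j<q}(1+\Ex a_j)\le C\sqrt q$, which proves the first claim.

Fix $z=e^{i\omega}$ with $\sin\omega\ne0$. Put $m_j=\Ex|P_j(z)|^2$ and $w_j=\Ex[zP_j(z)\overline{P_j^*(z)}]/m_j$, so that $|w_j|\le1$. The recursion in (F1) gives
\[
\frac{m_j}{m_{j-1}}=1+\Ex a_j^2+2\,\Ex a_j\Re w_{j-1},\qquad
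\frac{m_j}{m_{j-1}}\,w_j=z\bigl(w_{j-1}+2\,\Ex a_j+\Ex a_j^2\,\bar w_{j-1}\bigr).
\]
Thus $w_j=zw_{j-1}+O(1/j)$ and
\[
\log m_d\le\log(d+1)+2\Re\sum_{j\le d,\ j\text{ even}}\frac{w_{j-1}}{j+1}.
\]
Let $J=1/|\sin\omega|$. The terms with $j\le J$ contribute at most $\log\min\{d,J\}+C$. For the others, use $(1-z^2)w_{j-1}=w_{j-1}-w_{j+1}+O(1/j)$ and sum by parts. Their contribution is $O(1/(J|1-z^2|))=O(1)$. Therefore
\begin{equation}\label{eq:second}
m_d\le Cd\min\{d,\ 1/|\sin\omega|\}.
\end{equation}
By \eqref{eq:campbell} and $2|\Im\lambda|\le|1-\lambda^2|$, the intensity at a nonreal $\lambda$ is at most $Cq\,\Ex|(1-\lambda^2)P^*_{q-2}(\lambda)^2|$. This function is subharmonic, and by \eqref{eq:second} it is at most $Cq^2$ on the circle. The second claim follows.

By Bernstein's inequality, $|\theta|\le2\min|\theta|$ on an arc of length $2/(q\kappa)$. Integrating $|\theta|^{-2}$ over this arc gives $\kappa\le4\pi q\|\theta\|_\infty^2\|1/\theta\|^2$. Now $\Ex\|\theta\|_\infty^2\le(q+1)\Ex\|\theta\|^2\le Cq^3$ by \eqref{eq:second}, and $\log\|1/\theta\|^2\geq 0$ has mean at most $C\log q$ by (F1). Markov's inequality finishes the proof.
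\end{proof}

In particular, if $T=o(1/q)$, then with probability tending to one no real root has depth at most $T$. Below, $\sum'$ runs over the nonreal roots, and
\[
\epsilon_j=1-\prod_{i\ne j}\rho(\lambda_i,\lambda_j)^2 .
\]
A small value of $\epsilon_j$ means that $\lambda_j$ is well separated from all other roots.

\begin{proposition}[Depths and Separation]\label{pro:depth}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $f\ge0$, $\ \Ex\sum_jf(\tau_j)\le q(q+1)\int_0^\infty f(\tau)\,d\tau$.
\item For $f\ge0$ supported in $[0,1/q]$, $\ \Ex\sum'_jf(\tau_j)\epsilon_j\le Cq^3\int\tau f(\tau)\,d\tau$.
\item If $qT\to0$ and $q^2T\to\infty$, then $\#\{j:\tau_j\le T\}=(1+o_P(1))q^2T$. The point process $\{q^2\tau_j/2\}$ converges in distribution to $\{\Gamma_i\}$ with every point counted twice.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the hazard rate.} Reveal the roots in order of increasing depth. Let $\mathcal N(\tau)$ count the distinct depths in $[0,\tau]$, and let $\mathcal F_\tau$ be generated by the roots of those depths. Write $P=UI$, where the monic polynomial $U$ has the $m$ revealed roots and $\deg I=d=q-m$. Given $\mathcal F_\tau$, the polynomial $I$ has density proportional to $|\mathrm{Res}(U,I)|$ on the set of monic polynomials with zeros in $|z|<e^{-\tau}$. Dilating the zeros shows that the normalizing constant is
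\[
Z_U(\tau)=e^{-\tau d(d+1)/2}\int_{\cS_d}\ \prod_{j\le m}\prod_{i\le d}|\lambda_j-e^{-\tau}\alpha_i|\ dR,
\]
where $\alpha_1,\dots,\alpha_d$ are the zeros of $R$. The conditional probability of no jump in $(\tau,\tau']$ is $Z_U(\tau')/Z_U(\tau)$. So the intensity of $\mathcal N$ is $h(\tau)=-\partial_\tau\log Z_U(\tau)$. Between jumps every factor in the integrand is bounded away from zero, and
\[
-\partial_\tau\log|\lambda-e^{-\tau}\alpha|=\tfrac12\bigl(1-\Po(e^{-\tau}\alpha/\lambda)\bigr).
\]
With $\Lambda=q(q+1)/2$, differentiation under the integral gives
\begin{equation}\label{eq:hazard}
\Lambda-h(\tau)=\frac{(q+1)m}2+\frac12\,\Ex\Bigl[\sum_{\tau_j\le\tau<\tau_i}\Po(\lambda_i/\lambda_j)\Bigm|\mathcal F_\tau\Bigr]\ \ge0 .
\end{equation}
Each jump reveals at most two roots, so (a) follows.

\emph{Step 2: averaging over the argument of one root.} For $R\in\cS_{q-2}$ and nonreal $\lambda=re^{i\omega}$, put
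\[
\Xi(\lambda,R)=\frac{|R^*(\lambda)|^2}{|R(\lambda)|^2\,\rho(\lambda,\bar\lambda)},\qquad Q(z)=(z^2-r^2)R(z)^2 .
\]
The polynomial $Q$ has degree $D=2q-2$. For fixed $r$, the quantity $|Q(\lambda)|=2r^2|\sin\omega||R(\lambda)|^2$ is proportional to the weight in \eqref{eq:campbell}. The function $a\mapsto|e^{2i\omega}-a|^2/a$ decreases on $(0,1)$, so
\[
|e^{2i\omega}-r^4|\ge r|e^{2i\omega}-r^2|=2r^2|\sin\omega|/\rho(\lambda,\bar\lambda).
\]
Since $|R(e^{i\omega}/r)|=r^{2-q}|R^*(\lambda)|$, we get $|Q(e^{i\omega}/r)|\ge r^{-D}|Q(\lambda)|\,\Xi(\lambda,R)$. The circular means of $|Q^*|$ increase with the radius, so $\int|Q(e^{i\omega}/r)|d\omega\le r^{-2D}\int|Q(re^{i\omega})|d\omega$. Together these give
\[
\int\Xi(re^{i\omega},R)\,|Q(re^{i\omega})|\,d\omega\le r^{-2q}\int|Q(re^{i\omega})|\,d\omega .
\]
Both integrands are even in $\omega$. Put $\Xi_j=\Xi(\lambda_j,R_j)$. For $f$ as in (b), equation \eqref{eq:campbell} and part (a) yield
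\begin{equation}\label{eq:Xi}
\Ex{\sum_j}'f(\tau_j)(\Xi_j-1)\le\Ex\sum_jf(\tau_j)(e^{2q\tau_j}-1)\le Cq^3\int\tau f(\tau)\,d\tau .
\end{equation}
Now $\Xi_j$ is $\rho(\lambda_j,\bar\lambda_j)^{-1}$ times the product of $\rho(\lambda_i,\lambda_j)^{-2}$ over the remaining roots. Hence $\epsilon_j\le1-\Xi_j^{-2}\le2(\Xi_j-1)$, which proves (b).

\emph{Step 3: the compensator.} For a nonreal root with $\tau_j\le1/q$,
\[
\sum_{i:\tau_i>\tau_j}\Po(\lambda_i/\lambda_j)\le\sum_{i:\tau_i>\tau_j}\frac{1-|\lambda_i|^2}{|\lambda_i-\lambda_j|^2}
=\sum_{i:\tau_i>\tau_j}\frac{\rho(\lambda_i,\lambda_j)^{-2}-1}{1-|\lambda_j|^2}\le\frac{\Xi_j-1}{\tau_j}.
\]
Let $E_\tau\in\mathcal F_\tau$ be the event that no real root has depth at most $\tau$. By \eqref{eq:hazard}, (a) and \eqref{eq:Xi}, we have $\Ex[(\Lambda-h(\tau))\mathbf 1_{E_\tau}]\le Cq^3\tau$ for $\tau\le1/q$. If $qT\to0$, then $\Pr(E_T)\to1$, and so
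\[
\int_0^Th(\tau)\,d\tau=\Lambda T-O_P(q^3T^2)=(1+o_P(1))\Lambda T .
\]
The martingale $\mathcal N(T)-\int_0^Th$ has variance at most $\Lambda T$. On $E_T$ every jump reveals two roots. This gives the first statement of (c), and (F3) gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trunc}}

Let $B_\theta=\theta^*/\theta$ and $B_\phi=\phi^*/\phi$, and let $S$ be the compressed shift on $\cH(B_\theta)$. Put
\[
F(k)=\sum_{m\ge k}\log(1+b(m)).
\]
The next identity is the rational case of the formula of Geronimo--Case and Borodin--Okounkov \cite{GC,BO}. We include a short proof.

\begin{lemma}[Determinant Formula]\label{lem:det}
Let $k\ge p$, $N=k+q-p$ and $\Theta_k=z^NB_\phi$. Then $F(k)=-\log\det(I-\Theta_k(S)\Theta_k(S)^*)$. Consequently,
\begin{equation}\label{eq:sandwich}
-\sum_j\log\bigl(1-|\lambda_j|^{2N}|B_\phi(\lambda_j)|^2\bigr)\le F(k)\le-\log\det(I-S^NS^{*N}).
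\end{equation}
\end{lemma}

\begin{proof}
Reversing the coefficients of $A\theta$ shows that $1+b(k)$ is the minimum of $\|a/\phi\|^2$ over monic polynomials $a$ of degree $k+q$ divisible by $P$. The functions $a/\phi$ with $a$ monic of that degree are exactly the functions $\Theta_k+y$ with $y\in\cH(\Theta_k)$, and this sum is orthogonal. Let $\Pi$ be the projection onto $\cH(B_\theta)$, and put $x=\Pi\Theta_k$. Divisibility by $P$ means $\Pi y=-x$.

The map $\Pi:\cH(\Theta_k)\to\cH(B_\theta)$ is onto, by polynomial interpolation at the $q$ roots. Its product with its adjoint is $G_k=I-\Theta_k(S)\Theta_k(S)^*$. The solution of least norm therefore gives $b(k)=x^*G_k^{-1}x$. Since $\cH(\Theta_{k+1})=\cH(\Theta_k)\oplus\mathbb C\Theta_k$, we have $G_{k+1}=G_k+xx^*$. Hence $1+b(k)=\det G_{k+1}/\det G_k$. As $G_k\to I$, the formula follows.

For the lower bound, put $S$ in triangular form and apply Hadamard's inequality to $G_k$. The upper bound follows from $\|B_\phi(S)\|\le1$.
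\end{proof}

The two bounds in \eqref{eq:sandwich} involve eigenvalues and singular values respectively. We now show that these almost agree. Write $\ell=\log q$ and $\psi(x)=-\log(1-e^{-x})$.

\begin{proposition}[$S^N$ Is Almost Normal]\label{pro:normal}
Let $q\ell^8/4\le N=O(q^2)$ and $M=q^2/N$. Then
\[
X:=\|S^N\|_F^2-\sum_j|\lambda_j|^{2N}=O_P(M\ell^{-4}),\qquad
-\log\det(I-S^NS^{*N})\le\sum_j\psi(2N\tau_j)+o_P(M).
\]
\end{proposition}

\begin{proof}
Write the basis in (F2) as $e_j=c_jB_j$, where $c_j=\sqrt{1-|\lambda_j|^2}/(1-\bar\lambda_jz)$ and $B_j$ is the Blaschke product with zeros $\lambda_i$, $i>j$. Then $\|S^N\|_F^2=\sum_j\|[e_j]_{\ge N}\|^2$. Put $T=\ell^2/N=o(1/q)$.

\emph{Roots with $\tau_j\le T$.} We may assume that these are nonreal. Since $\langle e_j,c_j\rangle=B_j(\lambda_j)$, we have $\|e_j-B_j(\lambda_j)c_j\|^2=1-|B_j(\lambda_j)|^2\le\epsilon_j$. Thus $\|[e_j]_{\ge N}\|\le e^{-N\tau_j}+\sqrt{\epsilon_j}$. These roots contribute at most $\sum'_{\tau_j\le T}(2e^{-N\tau_j}\sqrt{\epsilon_j}+\epsilon_j)$ to $X$. By Cauchy--Schwarz and Proposition~\ref{pro:depth}(a),(b), the mean of this sum is at most
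\[
C(q^2/N)^{1/2}(q^3/N^2)^{1/2}+Cq^3T^2\le CM\ell^{-4}.
\]

\emph{Roots with $\tau_j>T$.} Let $|z|=r=e^{-T/2}$. The function $\log\|\theta\|_\infty-\log\theta$ has real part in $[0,\log\kappa]$ on the disc, so Schwarz's lemma gives $|\theta'(z)/\theta(z)|\le2\log\kappa/(1-r^2)$. Hence
\[
\sum_i\bigl(1-\rho(z,\lambda_i)^2\bigr)\le(1-r^2)\sum_i\Po(\bar\lambda_iz)=(1-r^2)\Bigl(q-2\Re\frac{z\theta'(z)}{\theta(z)}\Bigr)\le qT+4\log\kappa .
\]
If $\tau_i>T$, then $\rho(z,\lambda_i)\ge(r-r^2)/(1-r^3)\ge1/4$, and so $-\log\rho^2\le16(1-\rho^2)$. All zeros of $B_j$ have depth greater than $T$. Therefore
\[
|B_j(1/\bar z)|^2=\prod_{i>j}\rho(z,\lambda_i)^{-2}\le e^{16qT}\kappa^{64}.
\]
Also $\|c_j(\cdot/r)\|^2\le(1-r^4)/(1-r^2)\le2$. It follows that
\[
\|[e_j]_{\ge N}\|^2\le r^{2N}\|e_j(\cdot/r)\|^2\le2e^{-\ell^2+16qT}\kappa^{64}.
\]
By Lemma~\ref{lem:int}, the sum over these roots is at most $e^{-\ell^2/2}$ with probability tending to one. This proves the bound on $X$.

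\emph{The determinant.} Let $s_1\ge s_2\ge\cdots$ be the singular values of $S^N$, and let $d_j=|\lambda_j|^N$. In a triangular form of $S^N$, the off-diagonal part has squared Frobenius norm $X$. So $\sum(s_j-d_j)^2\le X$ by (F4). Since $\sum d_j^2=O_P(M)$, we obtain $\sum|s_j^2-d_j^2|=O_P(M\ell^{-2})$.

Let $\gamma=\ell^{-4/3}$. If $s_j\le1-\gamma$, then $-\log(1-s_j^2)\le-\log(1-d_j^2)+|s_j^2-d_j^2|/\gamma$. These errors sum to $O_P(M\ell^{-2/3})$. By Proposition~\ref{pro:depth}(a), the number of remaining indices is at most
\[
\#\{j:d_j>1-2\gamma\}+X/\gamma^2=O_P(M\ell^{-4/3}).
\]
To bound their terms, take $f=a/\theta\in\cH(B_\theta)$. Since $\deg a<q\le N$, we have $a=[\theta[f]_{<N}]_{<N}$, and so $\|f\|\le\kappa\|[f]_{<N}\|$. Thus $1-s_1^2\ge\kappa^{-2}$. Each remaining term is at most $2\log\kappa=O_P(\ell)$, and their total is $O_P(M\ell^{-1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
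Let $q\ell^8/2\le k=O(q^2)$, so that $N=k+q-p\sim k$. By Jensen's formula, the mean of $-\log|B_\phi|$ on the circle of radius $e^{-\tau}$ is at most $p\tau$. For fixed $\eta>0$, Lemma~\ref{lem:int} gives
\begin{equation}\label{eq:phi}
\Ex\sideset{}{'}\sum_{N\tau_j\le1/\eta}-\log|B_\phi(\lambda_j)|\le Cq^2p/(\eta N)^2=o(M).
\end{equation}
In the lower bound of \eqref{eq:sandwich}, keep only the roots with $N\tau_j\in[\eta,1/\eta]$, which we may assume nonreal. Since $\psi$ is Lipschitz on $[2\eta,\infty)$, dropping the factors $B_\phi(\lambda_j)$ changes the sum by $o_P(M)$. By Proposition~\ref{pro:depth}(a), the sum of $\psi(2N\tau_j)$ over the other roots has mean at most $2M\int_{(0,\infty)\setminus[\eta,1/\eta]}\psi(2x)\,dx$. Letting $\eta\to0$, and using Proposition~\ref{pro:normal} for the upper bound, we get
\[
F(k)=\sum_j\psi(2N\tau_j)+o_P(M).
\]
The same truncation and Proposition~\ref{pro:depth}(c) now give two limits. If $k=o(q^2)$, then
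\[
kF(k)/q^2\to\int_0^\infty\psi(2x)\,dx=\pi^2/12
\]
in probability. Also $F(\lfloor xq^2\rfloor)\Rightarrow2\sum_i\psi(4x\Gamma_i)$, jointly over rational $x>0$.

The linear interpolation of $F$ is convex, with slopes $-\log(1+b(k))$. When convex functions converge on a dense set to a differentiable function, their slopes converge locally uniformly. Apply this to $x\mapsto kF(xk)/q^2$ on $[1/2,2]$ and to $x\mapsto F(xq^2)$, using an almost sure representation of the convergence. This proves (i) and (ii).

For (iii), the limit of $q^2\tau_1/2$ is part of Proposition~\ref{pro:depth}(c). Proposition~\ref{pro:normal} with $N=q^2$ gives $\|S^{q^2}\|_F=O_P(1)$ and
\[
\|S^{q^2}\|\le e^{-q^2\tau_1}+\sqrt X=e^{-(1+o_P(1))q^2\tau_1}.
\]
By submultiplicativity, $\|S^N\|_F\le e^{-(1+o_P(1))k\tau_1}$ uniformly in $k\ge k_1/2$. On the other hand, $F(k)\ge|\lambda_1|^{2N}|B_\phi(\lambda_1)|^2$, and $|B_\phi(\lambda_1)|\to1$ in probability by \eqref{eq:phi} with $N=q^2$. So \eqref{eq:sandwich} gives $\log F(k)=-(2+o_P(1))k\tau_1$ uniformly in $k\ge k_1/2$. By monotonicity,
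\[
\frac{F(k)-F(2k)}k\le\log(1+b(k))\le\frac{F(k-q^2)}{q^2}.
\]
Since $\log(k/q^2)=o_P(k\tau_1)$ uniformly in $k\ge k_1$, statement (iii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

We follow Shibata's decomposition \cite{Shibata}. We carry it out in terms of the white noise, so that no lower bound on the spectral density is needed. In the next two lemmas $\theta$ is deterministic.

Let $\cH$ be the real space $\{a/\phi:\deg a\le K+q\}$, which contains $1$. Define a symmetric operator $\Delta$ on $\cH$ by
\[
\langle f,(I+\Delta)g\rangle=\langle f,g\rangle_n:=\frac1n\sum_{t=1}^n(f\star W_t)(g\star W_t).
\]

\begin{lemma}[Empirical Norm]\label{lem:gram}
Let $D=K+q+1+\mu$. If $D\log^2n\le n$, then $\Ex\|\Delta\|\le C\sqrt{D/n}\,\log n$.
\end{lemma}

\begin{proof}
Let $\{f_i\}$ be an orthonormal basis of $\cH$. The function $\sum_i|f_i|^2$ does not depend on the basis, so by (F2) it is at most $D$ on the circle. Let $U$ be the matrix with entries $U(t,i)=f_i\star W_t$, $1\le t\le n$. Then $n\Delta=U^\top U-nI$. The matrix $\Ex UU^\top$ is Toeplitz with symbol $\sum|f_i|^2$, so its norm is at most $D$.

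Let $U'$ be an independent copy of $U$. The matrices $(U\pm U')/\sqrt2$ are again independent copies, so
\[
n\,\Ex\|\Delta\|\le\Ex\|U^\top U-U'^\top U'\|\le2\,\Ex\|Z\|,\qquad Z=U^\top U'.
\]
Given $U$, the matrix $Z$ is Gaussian and $\|\Ex ZZ^\top\|\le D\|U\|^2$. For a unit vector $x$, again given $U$,
\[
\Ex\|Zx\|^2=\int\Bigl|\sum_ix_if_i(e^{i\omega})\Bigr|^2\,\Bigl\|\sum_te^{it\omega}U(t,:)\Bigr\|^2\frac{d\omega}{2\pi}\le J:=\max_\omega\Bigl\|\sum_te^{it\omega}U(t,:)\Bigr\|^2 .
\]
For each $\omega$ the last vector is centered Gaussian, with mean squared norm at most $nD$. The grid bound gives $\Ex J\le CnD\log n$. By (F5), the number $\delta=\Ex\|\Delta\|$ satisfies $n^2\delta^2\le C\log n\,\bigl(nD(1+\delta)+nD\log n\bigr)$, and the claim follows.
\end{proof}

Let $\Pi_k$ be the projection onto the $k$-dimensional space $\mathcal V_k=\mathrm{span}\{z^j\theta/\phi:1\le j\le k\}$. The element of least norm in $\theta/\phi+\mathcal V_k$ is $1+u_k$, where $u_k(0)=0$, $u_k\perp\mathcal V_k$ and $\|u_k\|^2=b(k)$. The function $g_k=\hat A_k\theta/\phi$ minimizes $\|\cdot\|_n$ on the same set. Put $\xi_k=\Pi_k\Delta1$. The normal equations give $g_k-1-u_k=-(I+\Pi_k\Delta\Pi_k)^{-1}(\xi_k+\Pi_k\Delta u_k)$. So, when $\|\Delta\|\le1/2$,
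\begin{equation}\label{eq:decomp}
g_k=1+u_k-\xi_k+r_k,\qquad r_k\in\mathcal V_k,\qquad\|r_k\|\le2\|\Delta\|\,(\|u_k\|+\|\xi_k\|).
\end{equation}
If $f\in\cH$ and $f(0)=0$, then $\langle f,\Delta1\rangle=n^{-1}\sum_tW_t\,(f\star W_t)$ is a sum of martingale differences, with variance $\|f\|^2/n$. Hence, by (F5),
\begin{equation}\label{eq:chaos}
\Ex\|\xi_k\|^2=k/n,\qquad\Pr\bigl(|\langle f,\Delta1\rangle|>s\|f\|/\sqrt n\bigr)\le Ce^{-cs}.
\end{equation}

\begin{lemma}[Uniform Expansions]\label{lem:shibata}
Let Assumption~\ref{ass:n} hold. Put $L(k)=b(k)+k/n$, and suppose that $n\min_kL(k)/\log n\to\infty$. Then, uniformly in $k\le K$, both $\|g_k-1\|^2$ and $\|g_k-1\|_n^2$ equal $(1+o_P(1))L(k)$, and
\[
\hat\sigma_k^2=\|1\|_n^2+b(k)-k/n+o_P(L(k)).
\]
\end{lemma}

\begin{proof}
Choose $k_0\le K$ with $\log n=o(k_0)$ and $k_0=o(n\min L)$. For a unit $f\in\mathcal V_k$, the gradient of $\langle f,\Delta1\rangle$ with respect to the noise has norm at most
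\[
\sqrt{(1+\|\Delta\|)/n}+n^{-1}\max_\omega\Bigl|\sum_{t=1}^nW_te^{it\omega}\Bigr|.
\]
The same bound holds for the supremum over $f$, which is $\|\xi_k\|$. The Gaussian Poincar\'e inequality and \eqref{eq:chaos} give
\[
\Ex\bigl(\|\xi_k\|-\sqrt{k/n}\bigr)^2\le2\,\mathsf{Var}\|\xi_k\|\le C\log n/n .
\]
Take a geometric grid of ratio $1+\eta$ from $k_0$ to $K$. By Chebyshev's inequality, $\|\xi_k\|/\sqrt{k/n}$ is within $\eta$ of $1$ at all grid points, except with probability $C\log n/(\eta^3k_0)\to0$. Since $\|\xi_k\|$ increases with $k$, we get $\|\xi_k\|^2=k/n+o_P(L(k))$ uniformly in $k_0\le k\le K$. This also holds for $k<k_0$, where both $\|\xi_k\|^2$ and $k/n$ are $O_P(k_0/n)$.

Next, $\|u_k\|^2\le L(k)$ and $nL(k)\ge\max\{k,k_0\}$. By \eqref{eq:chaos},
\[
\sum_k\Pr\bigl(|\langle u_k,\Delta1\rangle|>\eta L(k)\bigr)\le C\sum_ke^{-c\eta\sqrt{\max\{k,k_0\}}}\to0 .
\]
By Lemma~\ref{lem:gram}, $\|\Delta\|=o_P(1)$. The claims now follow from \eqref{eq:decomp} and the identities
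\[
\|g_k-1\|^2=\|u_k\|^2+\|r_k-\xi_k\|^2,\qquad
\hat\sigma_k^2=\|1\|_n^2+2\langle u_k,\Delta1\rangle+\|u_k\|_n^2-\|r_k-\xi_k\|_n^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Put $\bar L(k)=b(k)+k/\bar n$. Call $\hat k$ a \emph{near-minimizer} if $\bar L(\hat k)\le(1+o_P(1))\min_{k\le K}\bar L(k)$. We first show that near-minimizers satisfy (i)--(iii). In each case the relevant scale is $O_P((q^2n)^{1/3})=o_P(K)$.

\emph{Case (i).} Let $k_*=(\pi^2q^2\bar n/6)^{1/3}$. Then $k_*/(q\ell^8)\to\infty$ and $k_*=o(q^2)$. By Theorem~\ref{thm:trunc}(i) and monotonicity of $b$,
\[
(\bar n/k_*)\,\bar L(\lfloor xk_*\rfloor)\to x+1/(2x^2)
\]
in probability, locally uniformly in $x>0$. Monotonicity of $b$ excludes small $x$, and the linear term excludes large $x$. The limit has its unique minimum at $x=1$. Hence $\hat k/k_*\to1$ in probability, and
\begin{equation}\label{eq:minbar}
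\min\bar L=(3/2+o_P(1))\,k_*/\bar n .
\end{equation}

\emph{Case (ii).} By Theorem~\ref{thm:trunc}(ii), $q^2\bar L(\lfloor xq^2\rfloor)\Rightarrow\Psi(x)+x/\nu$. The limit is strictly convex and tends to infinity at $0$ and at $\infty$, so the same argument applies.

\emph{Case (iii).} Let $y=\bar n/q^4$ and $k_*=\log y/(2\tau_1)$. Then $q^2k_*/\bar n=y^{-1+o_P(1)}$. Theorem~\ref{thm:trunc}(iii) with $k_1=q^2\sqrt{\log y}$ gives $q^2b(\lfloor xk_*\rfloor)=y^{-x+o_P(1)}$. Thus $(\bar n/k_*)\,b(\lfloor xk_*\rfloor)$ tends to $\infty$ for $x<1$ and to $0$ for $x>1$. Hence $\hat k/k_*\to1$ in probability, and the limit law follows from $q^2\tau_1/2\Rightarrow\Gamma_1$.

Apply these three cases along subsequences with $\bar n=n$. They show that the minimizer of $L$, divided by $\log n$, tends to infinity in probability. Indeed, it exceeds $q$ when $n\le q^5$, and it is at least $(1+o_P(1))\log n/(10\tau_1)$ otherwise. Since $nL(k)\ge k$, Lemma~\ref{lem:shibata} applies conditionally on $\theta$. Together with \eqref{eq:minbar}, it gives the final assertions of the theorem.

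It remains to show that each criterion selects a near-minimizer. Put $x_k=\hat\sigma_k^2/\|1\|_n^2-1$ for AIC and BIC, and $x_k=b(k)$ for GIC. Up to a term that does not depend on $k$, the criterion is $\log(1+x_k)+\mathrm{pen}(k)$. By Lemma~\ref{lem:shibata}, uniformly in $k$ and with probability tending to one,
\[
x_k+\mathrm{pen}(k)=(1+o_P(1))\bar L(k),\qquad|x_k|\le2\bar L(k),\qquad x_k\ge-2K/n .
\]
Since $\log(1+x)\le x$, the minimum of the criterion is at most $(1+o_P(1))\min\bar L=o_P(1)$. Hence $x_{\hat k}=o_P(1)$. The value of the criterion at $\hat k$ is therefore $(1+o_P(1))\bar L(\hat k)$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:durbin}}

Now $\phi=1$. Let $A$ be a real polynomial with $A(0)=1$, and let $\hat\theta$ be as in (F6). Put
\[
g=\theta A,\qquad h=\hat\theta A,\qquad v=\theta/\hat\theta-1 .
\]
The loss of $\hat\theta$ is $\|v\|^2$. Since $h(0)=g(0)=1$ and $\|h\|\le\|g\|$, we have $\|h\|\ge1$ and $\|h-1\|\le\|g-1\|$. Taking $a=\theta$ in (F6) gives $1+\|v\|^2=\|g\|^2/\|h\|^2$. In particular,
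\begin{equation}\label{eq:DL}
\cD(k)\le\cL(k)\quad\text{for every }k.
\end{equation}

\begin{proposition}[The Second Stage Removes the Variance]\label{pro:upper}
Let $q\le k\le\sqrt{qn}$ be deterministic, with $n$ as in Theorem~\ref{thm:durbin}. Uniformly over invertible $\theta$,
\[
\sqrt{\cD(k)}\le(1+o_P(1))\sqrt{b(k)}+O_P\bigl(\sqrt{q/n}\,\log^2n\bigr).
\]
Moreover, $\|\xi_k\|_\infty=o_P(1)$ and $\|r_k\|=o_P(\sqrt{b(k)})+O_P(\sqrt{q/n}\,\log n)$.
\end{proposition}

\begin{proof}
Take $A=\hat A_k$, and write $u,\xi,r$ for $u_k,\xi_k,r_k$; subscripts on $\xi$ and $v$ now denote coefficients. The function $g-h=hv$ vanishes at $0$ and is orthogonal to $h$, by the normal equations for $\hat\theta$. Taking $a=\theta-\hat\theta$ in (F6) and using \eqref{eq:decomp}, we find
\[
\|h\|^2\|v\|^2=\|hv\|^2=\langle hv,g-1\rangle=\langle hv,u+r\rangle-\langle(h-1)v,\xi\rangle-\langle v,\xi\rangle .
\]
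Hence, if $v\ne0$,
\begin{equation}\label{eq:v}
\|v\|\le\|u\|+\|r\|+\|\xi\|_\infty\|g-1\|+|\langle v,\xi\rangle|/\|v\| .
\end{equation}

For each power of two $m\le k+q$, let $\xi^{[m]}=\sum_{m\le t<2m}\xi_tz^t/t$. For any real $f$ we have $\langle f,\xi\rangle=\langle\Pi_kf,\Delta1\rangle$. So \eqref{eq:chaos} and the grid bound show that, with probability tending to one,
\[
\|\xi\|_\infty\le C\sqrt{k/n}\,\log n,\qquad\|\xi^{[m]}\|_\infty\le C\log n/\sqrt{mn}\quad\text{for all }m .
\]
Lemma~\ref{lem:gram}, applied with $k$ in place of $K$, gives $\|\Delta\|=O_P(\sqrt{k/n}\,\log n)$. Note that $\sqrt{k/n}\,\log n\to0$. The second and third terms of \eqref{eq:v} are therefore
\[
O_P\bigl(\sqrt{k/n}\,\log n\bigr)\bigl(\sqrt{b(k)}+\sqrt{k/n}\bigr)=o_P\bigl(\sqrt{b(k)}\bigr)+O_P\bigl(\sqrt{q/n}\,\log n\bigr).
\]

For the last term we use the usual duality argument for low-rank matrices. Let $H(f)=(f_{i+j-1})_{i,j=1}^{2m}$. Since $\hat\theta v$ is a polynomial of degree at most $q$, the coefficients $v_t$ satisfy a linear recurrence of order $q$ for $t>q$. So $H(v)$ has rank at most $q$. Each coefficient occurs at most $2m$ times in $H(f)$, and $f_t$ occurs exactly $t$ times when $t<2m$. Also $\|H(f)\|\le\|f\|_\infty$. Thus
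\[
\Bigl|\sum_{m\le t<2m}v_t\xi_t\Bigr|=\bigl|\mathsf{tr}\,H(v)H(\xi^{[m]})\bigr|\le\sqrt q\,\sqrt{2m}\,\|v\|\,\|\xi^{[m]}\|_\infty\le C\|v\|\sqrt{q/n}\,\log n .
\]
Summing over the $O(\log n)$ values of $m$ completes the proof.
\end{proof}

\begin{proposition}[The Second Stage Keeps the Bias]\label{pro:lower}
There is an absolute constant $c>0$ such that the following holds. Let $N/q\to\infty$ and $N=o(q^2)$. With probability tending to one, $\theta$ is such that $\|v\|^2\ge cq^2/N^2$ for every $A$ whose product $g=\theta A$ can be written as
\[
g=1+u+\xi,\qquad\deg u,\deg\xi\le N,\qquad\|u\|^2\le10q^2/N^2,\qquad\|\xi\|_\infty\le1 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a separated set of roots.} Fix $\eta\in(0,1/128)$, to be chosen below. Consider the roots with $\eta\le N\tau_j\le1/128$. If two of them have arguments within $1/N$, then $1-\rho(\lambda_i,\lambda_j)^2\ge\eta^2/4$, and so $\epsilon_i,\epsilon_j\ge\eta^2/4$. By Lemma~\ref{lem:int} and Proposition~\ref{pro:depth}(b), only $O_P(q^3/N^2)=o_P(q^2/N)$ roots are of this kind. Discard them, and let $J$ index the rest. By Proposition~\ref{pro:depth}(c),
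\begin{equation}\label{eq:harm}
\sum_{j\in J}\frac1{\tau_j}=(1+o_P(1))\,q^2\log\frac1{128\eta}.
\end{equation}

The discs of radius $1/(4N)$ about the roots in $J$ are disjoint and lie in the annulus $||z|-1|\le1/N$. The concentric discs of radius $\eta/(2N)$ also lie in the unit disc. The sub-mean value inequality on these two families gives, with an absolute constant $C_1$,
\begin{equation}\label{eq:sieve}
\sum_{j\in J}|f(\lambda_j)|^2\le
\begin{cases}
C_1N\|f\|^2&\text{if }\deg f\le N,\\
C_1N\eta^{-2}\|f\|^2&\text{if }f\in H^2.
\end{cases}
\end{equation}

\emph{Step 2: moment matching at one root.} For $j\in J$, apply (F6) to $a=\theta/(1-\lambda_jz)$. Since $\|h\|\ge1$,
\[
\Bigl\|\frac{1+v}{1-\lambda_jz}\Bigr\|\le\Bigl\|\frac g{1-\lambda_jz}\Bigr\| .
\]
Evaluation at $\bar\lambda_j$ shows that the square of the left side is at least $|1+v(\bar\lambda_j)|^2/(1-|\lambda_j|^2)$. The function on the right is a polynomial of degree below $N$, so it equals its own truncation. Its norm is therefore at most
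\[
\|1+\xi\|_\infty\sqrt N+\sqrt{y_j},\qquad y_j:=\bigl\|[u/(1-\lambda_jz)]_{<N}\bigr\|^2 .
\]
As $v$ has real coefficients, we obtain
\[
|1+v(\lambda_j)|^2\le2\tau_j(8N+2y_j)\le\tfrac18+4\tau_jy_j .
\]
Consequently $|v(\lambda_j)|\ge1/2$ whenever $y_j\le1/(32\tau_j)$.

\emph{Step 3: counting.} Each of the first $N$ coefficients of $u/(1-\lambda z)$ is a polynomial in $\lambda$ of degree at most $N$ and norm at most $\|u\|$. By \eqref{eq:sieve}, $\sum_Jy_j\le C_1N^2\|u\|^2\le10C_1q^2$. So the roots with $y_j>1/(32\tau_j)$ contribute at most $320C_1q^2$ to \eqref{eq:harm}. Choose $\eta$ so that $\log(1/(128\eta))=320C_1+2$. The other roots in $J$ then contribute at least $q^2$, on an event that depends only on $\theta$ and has probability tending to one. Each contributes at most $N/\eta$, so there are at least $\eta q^2/N$ of them. By Step 2 and \eqref{eq:sieve},
\[
\frac{\eta q^2}{4N}\le\sum_{j\in J}|v(\lambda_j)|^2\le C_1N\eta^{-2}\|v\|^2 .\qedhere
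\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:durbin}]
(i) Here $\sqrt{q/n}\,\log^2n=o(q/k)$. Since $\pi^2/12<1$, the upper bound follows from Theorem~\ref{thm:trunc}(i) and Proposition~\ref{pro:upper}. The same two results give $\|u_k+r_k\|^2=(\pi^2/12+o_P(1))q^2/k^2$ and $\|\xi_k\|_\infty=o_P(1)$. For the lower bound, apply Proposition~\ref{pro:lower} with $N=k+q$, $u=u_k+r_k$ and $\xi=-\xi_k$.

(ii) Let $k_*=(\pi^2q^2\bar n/6)^{1/3}$ and $N=\lceil2k_*\rceil$. By Theorem~\ref{thm:order}, $\hat k+q\le N$ with probability tending to one. By Lemma~\ref{lem:shibata} and \eqref{eq:minbar},
\[
\cL(\hat k)\le(1+o_P(1))\bar L(\hat k)=\Bigl(\frac32\Bigl(\frac{\pi^2}6\Bigr)^{1/3}+o_P(1)\Bigr)\Bigl(\frac q{\bar n}\Bigr)^{2/3}=(\pi^2+o_P(1))\frac{q^2}{N^2}.
\]
The upper bound follows from \eqref{eq:DL}, because $\frac32(\pi^2/6)^{1/3}<2$. Since $\pi^2<10$, the lower bound follows from Proposition~\ref{pro:lower} with $u=g_{\hat k}-1$ and $\xi=0$.

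(iii) By Proposition~\ref{pro:upper}, it suffices to show that $b(k)=O_P(q/n)$. Along subsequences, the three parts of Theorem~\ref{thm:trunc} give $b(k)=O_P(q^2/k^2)$ for every deterministic $k\ge q\ell^8$. This settles the case $k=\lfloor\sqrt{qn}\rfloor$. If $k=\lfloor q^2\log^2n\rfloor$, then Theorem~\ref{thm:trunc}(iii) gives $b(k)\le e^{-k\tau_1}\le1/n$ with probability tending to one.
\end{proof}

\end{document}
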